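\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\bf A short proof of almost sure exponential stabilization by discrete-time feedback driven by an $\alpha$-stable process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Consider the scalar system $dx(t)=\theta x(t)dt+bx(\lfloor t/\tau\rfloor\tau)dL(t)$, where $\theta>0$, $b\ne0$, and $L$ is an $\alpha$-stable process with $1<\alpha\le2$, scale $\sigma$, skewness $\beta$ and location $\mu$. We give a short proof that it is almost surely exponentially stable for all sufficiently small $\tau>0$ if
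\[
|b\sigma|^\alpha\Big(1+\beta\sgn(b)\tan^2\frac{\pi\alpha}{2}\Big)>-\frac{\theta+b\mu}{\Gamma(\alpha)\cos\frac{\pi\alpha}{2}}.
\]
This is a recent theorem of X.~Zhang, with the sign in front of $\beta$ corrected, and we obtain the same range of sampling periods. The proof rests on one rotation of a contour of integration. The same estimate shows that, under the reverse strict inequality, every nonzero solution is almost surely exponentially unstable for small $\tau$. Zhang's statement as printed follows from ours when $\beta b\ge0$, and an example shows that it can fail when $\beta b<0$.

\medskip
\noindent{\bf Keywords:} Almost sure exponential stabilization; $\alpha$-stable process; Discrete-time feedback control; Fractional moments; Contour rotation

\section{Introduction}

Noise that enters through a feedback loop can stabilize an unstable system. The basic example is the equation $\dot x(t)=\theta x(t)$ with $\theta>0$. After a feedback driven by a Brownian motion $B$ is added, it becomes
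\[
dx(t)=\theta x(t)dt+bx(t)dB(t),
\]
whose solutions decay exponentially with probability one when $b^2>2\theta$. General results of this kind are available for Brownian noise (see, e.g., Mao \cite{Mao1994}) and for L\'evy noise (see, e.g., Applebaum and Siakalli \cite{AS}).

A digital controller sees the state only at the times $0,\tau,2\tau,\ldots$, so the feedback must use $x(\lfloor t/\tau\rfloor\tau)$ in place of $x(t)$. Mao \cite{Mao2016} showed that the condition $b^2>2\theta$ still gives stability when $\tau$ is small. Recently, Wen et al.\ \cite{Wen} determined the exact set of admissible periods in this Brownian model.

To allow for heavy tails, Zhang \cite{Zhang} studied the system
\begin{equation}\label{model}
dx(t)=\theta x(t)dt+bx\Big(\Big\lfloor\frac t\tau\Big\rfloor\tau\Big)dL(t),\qquad x(0)=x_0\in\mathbb R,
\end{equation}
where $L$ is an $\alpha$-stable process with $1<\alpha<2$ (see Definition \ref{def}). Theorem 3.1 of \cite{Zhang} asserts almost sure exponential stability for small $\tau$ under the condition
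\begin{equation}\label{printed}
|b\sigma|^\alpha\Big(1-\beta\sgn(b)\tan^2\frac{\pi\alpha}{2}\Big)>-\frac{\theta+b\mu}{\Gamma(\alpha)\cos\frac{\pi\alpha}{2}},
\end{equation}
and gives the first positive root of an equation $g(\tau)=1$ as a bound for $\tau$. Here $g(\tau)$ is a fractional moment of the factor by which the state is multiplied in one period. Most of the proof, which is the only one we know of, is spent on $g'(0^+)$. Differentiating $g$ produces three oscillatory integrals. Their limits are found by repeated integration by parts, a case distinction on the skewness, a cut-off before a stationary point of the phase, and a separate lemma on regularized Gamma integrals. Zhang et al.\ \cite[Lemmas 4.1 and 4.2]{ZLS} use the same method for symmetric noise.

In this paper we remove the oscillation before expanding. Once the path of integration has been turned slightly into the upper half-plane, the oscillating factor decays exponentially. The inequality $|1-e^{-\zeta}-\zeta|\le|\zeta|^2/2$ for $\Re\zeta\ge0$ and Euler's Gamma integral then give the expansion of $g$ at zero, for every skewness at once. Between observations, Doob's inequality replaces the moment inequality for stable stochastic integrals used in \cite{Zhang}. The complete proof consists of Lemma \ref{structure}, Lemma \ref{key} and the proof of Theorem \ref{main}.

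The computation also shows that \eqref{printed} contains a sign error: the term with $\beta$ must be added. We therefore prove the theorem in its corrected form, including the bound for $\tau$. This implies the printed form when $\beta b\ge0$. When $\beta b<0$, the printed form is false in general (Section 4). Theorem \ref{sharp} shows that the corrected condition is sharp for small $\tau$, apart from the case of equality, which we do not treat.

The individual tools are not new. The reduction to a product of independent factors and the use of a small moment are taken from Mao \cite{Mao2016} and Zhang \cite{Zhang}, and the Fourier representation of $g$ is the one in \cite{Zhang}. Contour rotation is the classical route to tail expansions of stable densities (see Bergstr\"om \cite{Berg} and Zolotarev \cite[Chapter 2]{Zol}). Our contribution is to apply it to $g$, and to obtain the correction and the converse from the resulting estimate.

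\section{Preliminaries}

This section fixes the notation and describes the solution of \eqref{model}. Throughout, $\theta>0$, $b\ne0$ and $1<\alpha\le2$. Complex powers are principal values, and $\log0=-\infty$.

\begin{definition}\label{def}
An $\alpha$-stable process with scale $\sigma>0$, skewness $\beta\in[-1,1]$ and location $\mu\in\mathbb R$ is a c\`adl\`ag L\'evy process $L$ with $\E e^{iuL(t)}=e^{t\psi(u)}$, where
\[
\psi(u)=i\mu u-\sigma^\alpha|u|^\alpha\Big(1-i\beta\sgn(u)\tan\frac{\pi\alpha}{2}\Big).
\]
\end{definition}

This is the parametrization of \cite{Zhang}. We recall that $\E|L(t)|^q<\infty$ for $0<q<\alpha$, and that $L(t)-\mu t$ is a martingale (see Sato \cite{Sato}). Almost surely $L$ does not jump at any time $k\tau$, so we may read the integrand in \eqref{model} as $bx(k\tau)$ on $(k\tau,(k+1)\tau]$. Put
\begin{gather*}
\widetilde\beta=\beta\sgn(b)\tan\frac{\pi\alpha}{2},\qquad w=1-i\widetilde\beta,\\
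A_1=A_1(\tau)=|b\sigma|^\alpha\frac{e^{\alpha\theta\tau}-1}{\alpha\theta},\qquad
A_2=A_2(\tau)=e^{\theta\tau}+\frac{b\mu}{\theta}(e^{\theta\tau}-1),
\end{gather*}
and let
\[
y(t)=e^{\theta t}+b\int_0^te^{\theta(t-s)}dL(s).
\]

\begin{lemma}\label{structure}
Fix $\tau>0$. There are independent copies $y_0,y_1,\ldots$ of $(y(t))_{0\le t\le\tau}$ such that
\begin{equation}\label{product}
x(k\tau+t)=x_0\,y_0(\tau)\cdots y_{k-1}(\tau)\,y_k(t),\qquad k\ge0,\quad 0\le t\le\tau.
\end{equation}
The variables $M_k=\sup_{0\le t\le\tau}|y_k(t)|$ have finite mean, and
\begin{equation}\label{cf}
\E e^{iuy(\tau)}=\exp\{iA_2u-A_1wu^\alpha\},\qquad u\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Define $y_k$ in the same way as $y$, with $L(k\tau+\cdot)-L(k\tau)$ in place of $L$. Variation of constants gives $x(k\tau+t)=x(k\tau)y_k(t)$, and \eqref{product} follows. Integration by parts gives
\[
y(t)=e^{\theta t}+bL(t)+b\theta\int_0^te^{\theta(t-s)}L(s)ds,
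\]
so $M_0\le e^{\theta\tau}(1+|b|\sup_{t\le\tau}|L(t)|)$. This has finite mean, by Doob's $L^q$ inequality for $L(t)-\mu t$ with $1<q<\alpha$. Finally, approximating the stochastic integral by Riemann sums, we get
\[
\E e^{iuy(\tau)}=\exp\Big\{iue^{\theta\tau}+\int_0^\tau\psi(ube^{\theta s})ds\Big\},
\]
which is \eqref{cf}.
\end{proof}

We also use the classical identity (see, e.g., von Bahr \cite{vB} and Zolotarev \cite[Section 2.1]{Zol})
\begin{equation}\label{power}
|a|^p=c_p\int_0^\infty\frac{1-\cos au}{u^{1+p}}du,\qquad a\in\mathbb R,\quad 0<p<1,
\end{equation}
where
\begin{equation}\label{cp}
c_p=\frac{p}{\Gamma(1-p)\cos\frac{\pi p}{2}}=\frac2\pi\Gamma(1+p)\sin\frac{\pi p}{2}\le p.
\end{equation}
By \eqref{cf}, \eqref{power} and Tonelli's theorem,
\begin{equation}\label{g}
g_p(\tau):=\E|y(\tau)|^p=c_p\int_0^\infty\frac{1-e^{-A_1u^\alpha}\cos(A_2u+\widetilde\beta A_1u^\alpha)}{u^{1+p}}du.
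\end{equation}
Thus $g_p$ is exactly the function $g$ of \cite{Zhang}.

\section{Almost sure exponential stabilization}

We first expand $g_p$ at $\tau=0$. For $0\le p<1$, define
\[
\kappa(p)=\frac{\Gamma(\alpha-p)}{\Gamma(1-p)\cos\frac{\pi p}{2}}\Big(\cos\frac{\pi(\alpha-p)}{2}+\widetilde\beta\sin\frac{\pi(\alpha-p)}{2}\Big),
\qquad
\lambda(p)=\theta+b\mu+|b\sigma|^\alpha\kappa(p).
\]
The function $\kappa$ is continuous, and it is bounded by \eqref{cp}.

\begin{lemma}\label{key}
There are constants $\tau_0,C>0$, independent of $p$, such that
\[
|g_p(\tau)-1-p\lambda(p)\tau|\le Cp\tau^2,\qquad 0<p<1,\quad 0<\tau\le\tau_0.
\]
\end{lemma}

\begin{proof}
Choose $\tau_0$ so that $\frac12\le A_2\le2$ for $\tau\le\tau_0$. Subtracting \eqref{power} with $a=A_2$ from \eqref{g}, we have
\[
g_p(\tau)-A_2^p=c_p\Re I,\qquad I=\int_0^\infty e^{iA_2z}\big(1-e^{-A_1wz^\alpha}\big)z^{-1-p}dz.
\]
Let $\phi=(\frac\pi2-|\arg w|)/\alpha$. Since $\Re w=1$, we have $0<\phi<\frac\pi2$. In the sector $0\le\arg z\le\phi$, both $|e^{iA_2z}|\le1$ and $\Re(wz^\alpha)\ge0$ hold. For $\Re\zeta\ge0$, Taylor's formula gives
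\begin{equation}\label{taylor}
|1-e^{-\zeta}|\le\min\{2,|\zeta|\},\qquad |1-e^{-\zeta}-\zeta|\le\tfrac12|\zeta|^2.
\end{equation}
By the first bound, the integral over the arc $|z|=r$ of the sector has modulus at most $\phi\, r^{-p}\min\{2,A_1|w|r^\alpha\}$, which tends to zero as $r\to0$ and as $r\to\infty$. By Cauchy's theorem, $I$ may therefore be taken along the ray $\ell=\{re^{i\phi}:r>0\}$.

On this ray $|e^{iA_2z}|\le e^{-(r/2)\sin\phi}$, so the second bound in \eqref{taylor} yields
\[
\Big|I-A_1w\int_\ell e^{iA_2z}z^{\alpha-p-1}dz\Big|
\le\frac{A_1^2|w|^2}{2}\int_0^\infty e^{-(r/2)\sin\phi}\,r^{2\alpha-p-1}dr.
\]
The last integral is bounded uniformly in $p$, because $r^{2\alpha-p-1}\le1+r^3$. Euler's formula $\int_0^\infty e^{-\zeta r}r^{q-1}dr=\Gamma(q)\zeta^{-q}$ holds for $\Re\zeta>0$ and $q>0$. With $\zeta=A_2e^{i(\phi-\pi/2)}$ and $q=\alpha-p$, it gives
\[
\int_\ell e^{iA_2z}z^{\alpha-p-1}dz=\Gamma(\alpha-p)A_2^{p-\alpha}e^{i\pi(\alpha-p)/2}.
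\]
Taking real parts and using \eqref{cp}, we obtain
\[
g_p(\tau)=A_2^p+p\kappa(p)A_1A_2^{p-\alpha}+O(pA_1^2).
\]
It remains to insert
\[
A_1=O(\tau),\qquad A_2^p=1+p(\theta+b\mu)\tau+O(p\tau^2),\qquad A_1A_2^{p-\alpha}=|b\sigma|^\alpha\tau+O(\tau^2),
\]
where all the implied constants are independent of $p$.
\end{proof}

As in \cite{Zhang}, write
\[
H_\alpha(p)=-\frac{\Gamma(1-p)\cos\frac{\pi p}{2}}{\Gamma(\alpha-p)\cos\frac{\pi(\alpha-p)}{2}},\qquad 0\le p<\alpha-1.
\]
In this range $H_\alpha(p)>0$, and
\begin{equation}\label{translate}
H_\alpha(p)\lambda(p)=(\theta+b\mu)H_\alpha(p)-|b\sigma|^\alpha\Big(1+\widetilde\beta\tan\frac{\pi(\alpha-p)}{2}\Big).
\end{equation}

\begin{theorem}\label{main}
Let $1<\alpha\le2$, and suppose that
\begin{equation}\label{cond}
|b\sigma|^\alpha\Big(1+\beta\sgn(b)\tan^2\frac{\pi\alpha}{2}\Big)>-\frac{\theta+b\mu}{\Gamma(\alpha)\cos\frac{\pi\alpha}{2}}.
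\end{equation}
Then there exists $p\in(0,\alpha-1)$ such that
\begin{equation}\label{condp}
|b\sigma|^\alpha\Big(1+\beta\sgn(b)\tan\frac{\pi\alpha}{2}\tan\frac{\pi(\alpha-p)}{2}\Big)>(\theta+b\mu)H_\alpha(p).
\end{equation}
For every such $p$, the equation $g_p(\tau)=1$ has a smallest positive root $\tau^*$. For all $\tau\in(0,\tau^*)$ and $x_0\in\mathbb R$, the solution of \eqref{model} satisfies
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac1t\log|x(t)|\le\frac{\log g_p(\tau)}{p\tau}<0\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{translate}, conditions \eqref{cond} and \eqref{condp} say that $\lambda(0)<0$ and $\lambda(p)<0$, respectively. The first assertion thus follows from the continuity of $\lambda$.

Fix $p$ with $\lambda(p)<0$. By Lemma \ref{key}, $g_p(\tau)<1$ for all small $\tau>0$. By \eqref{cf}, we have $g_p(\tau)=\E|A_2+A_1^{1/\alpha}\xi|^p$, where $\xi$ is a fixed stable variable with $\E e^{iu\xi}=e^{-wu^\alpha}$ for $u\ge0$. Dominated convergence shows that $g_p$ is continuous and that
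\[
\lim_{\tau\to\infty}e^{-p\theta\tau}g_p(\tau)=\E\Big|1+\frac{b\mu}{\theta}+\frac{|b\sigma|}{(\alpha\theta)^{1/\alpha}}\,\xi\Big|^p>0.
\]
Hence $g_p(\tau)\to\infty$. It follows that $\tau^*$ exists and that $g_p<1$ on $(0,\tau^*)$.

Now let $\tau\in(0,\tau^*)$ and $g_p(\tau)<\rho<1$. By Lemma \ref{structure},
\[
\E\sum_{k=0}^\infty\rho^{-k}\sup_{k\tau\le t\le(k+1)\tau}|x(t)|^p
=|x_0|^p\,\E[M_0^p]\sum_{k=0}^\infty\Big(\frac{g_p(\tau)}{\rho}\Big)^k<\infty.
\]
So the series on the left has an almost surely finite sum $K$, and $|x(t)|^p\le K\rho^{\lfloor t/\tau\rfloor}$ for all $t\ge0$. Taking logarithms, letting $t\to\infty$, and then letting $\rho\downarrow g_p(\tau)$ along a sequence, we get \eqref{rate}.
\end{proof}

\begin{remark}\label{sign}
Theorem 3.1 of \cite{Zhang} has $-\beta$ in place of $\beta$ in \eqref{cond} and \eqref{condp}. For $0\le p<\alpha-1$, the product $\tan\frac{\pi\alpha}{2}\tan\frac{\pi(\alpha-p)}{2}$ is nonnegative. Hence, when $\beta b\ge0$, the printed conditions imply ours, and Theorem \ref{main} contains the printed theorem with the same $\tau^*$. This covers symmetric noise and the numerical example of \cite{Zhang}.

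The discrepancy arises in the formula for $\partial_\tau f$ that precedes (3.20) in \cite{Zhang}. The derivative of $-\cos$ is entered there as $-\sin$, which reverses the signs of the last two terms of $g'(0^+)$ in \cite[(3.18)]{Zhang}. By Lemma \ref{key}, the correct value is $p\lambda(p)$.
\end{remark}

The proof above includes $\alpha=2$. For $\alpha=2$, $\sigma=1$ and $\mu=0$, we have $L=\sqrt2B$ and $H_2(p)=1/(1-p)$. This gives the criterion of Mao \cite{Mao2016}, in the form stated in \cite{Zhang}.

\begin{corollary}
Let $L=\sqrt2B$, where $B$ is a standard Brownian motion, and let $b^2>\theta$. Choose $p\in(0,1)$ with $(1-p)b^2>\theta$. Then \eqref{model} is almost surely exponentially stable for every $\tau>0$ below the smallest positive root of $g_p(\tau)=1$.
\end{corollary}

The next result is not needed for Theorem \ref{main}. It identifies $\lambda(0)$ as the limiting growth rate and shows that \eqref{cond} is sharp. The strong law argument is standard; for Brownian noise it appears in Wen et al.\ \cite[Theorem 3.2]{Wen}. For the passage from small moments to sample exponents, compare Arnold \cite{Arnold}.

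\begin{theorem}\label{sharp}
Let $1<\alpha\le2$ and $x_0\ne0$. For every $\tau>0$,
\[
\limsup_{t\to\infty}\frac1t\log|x(t)|=\Lambda(\tau):=\frac1\tau\E\log|y(\tau)|\qquad\text{a.s.}
\]
With $\tau_0$ and $C$ as in Lemma \ref{key}, we have $|\Lambda(\tau)-\lambda(0)|\le C\tau$ for $\tau\le\tau_0$. In particular, if \eqref{cond} holds with $<$ in place of $>$, then $\Lambda(\tau)>0$ for all sufficiently small $\tau>0$.
\end{theorem}

\begin{proof}
The characteristic function in \eqref{cf} is integrable, so $y(\tau)$ has a bounded density. It also has a finite mean, and hence $\log|y(\tau)|$ is integrable. By \eqref{product} and the strong law of large numbers, $(k\tau)^{-1}\log|x(k\tau)|\to\Lambda(\tau)$ a.s. Since $\sum_{k\ge1}\mathbb P(M_k>k)\le\E M_0<\infty$, almost surely $|x(t)|\le k|x(k\tau)|$ on $[k\tau,(k+1)\tau]$ for all large $k$. This proves the first assertion.

For $a>0$ and $0<p<1$, we have $\log a\le(a^p-1)/p\le a-1$. Dominated convergence therefore gives $(g_p(\tau)-1)/p\to\E\log|y(\tau)|$ as $p\downarrow0$. Dividing the estimate of Lemma \ref{key} by $p\tau$ and letting $p\downarrow0$ proves the second assertion. The last one follows from \eqref{translate} with $p=0$.
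\end{proof}

\section{Numerical example}

We revisit the example of \cite{Zhang}, leaving the skewness free. Let
\[
dx(t)=0.3x(t)dt+2x\Big(\Big\lfloor\frac t\tau\Big\rfloor\tau\Big)dL(t),\qquad x_0\ne0,
\]
with $\alpha=3/2$, $\sigma=1$ and $\mu=0$. Since $\tan\frac{3\pi}{4}=-1$ and $\Gamma(3/2)=\sqrt\pi/2$, we find
\[
\lambda(0)=0.3-\sqrt\pi\,(1+\beta).
\]
So \eqref{cond} reads $\sqrt\pi(1+\beta)>0.3$, whereas the printed condition \eqref{printed} reads $\sqrt\pi(1-\beta)>0.3$. Theorem \ref{sharp} gives the following growth rates as $\tau\to0$.

\begin{center}
\begin{tabular}{cccl}
\hline
$\beta$ & condition \eqref{printed} & condition \eqref{cond} & $\Lambda(\tau)$\\
\hline
$0.2$ & holds & holds & $0.3-1.2\sqrt\pi+O(\tau)$\\
$1$ & fails & holds & $0.3-2\sqrt\pi+O(\tau)$\\
$-1$ & holds & fails & $0.3+O(\tau)$\\
\hline
\end{tabular}
\end{center}

The first row is the case simulated in \cite{Zhang}, where both conditions predict stability. The second row is a stable case that \eqref{printed} misses. In the third row \eqref{printed} holds, but the growth rate is positive for every sufficiently small $\tau$. This is a counterexample to Theorem 3.1 of \cite{Zhang} as printed, so the change of sign in Theorem \ref{main} is necessary.

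\begin{thebibliography}{99}

\bibitem{AS} D. Applebaum, M. Siakalli, Stochastic stabilization of dynamical systems using L\'evy noise, Stoch. Dyn. 10 (2010) 509--527.

\bibitem{Arnold} L. Arnold, A formula connecting sample and moment stability of linear stochastic systems, SIAM J. Appl. Math. 44 (1984) 793--802.

\bibitem{vB} B. von Bahr, On the convergence of moments in the central limit theorem, Ann. Math. Statist. 36 (1965) 808--818.

\bibitem{Berg} H. Bergstr\"om, On some expansions of stable distribution functions, Ark. Mat. 2 (1952) 375--378.

\bibitem{Mao1994} X. Mao, Stochastic stabilization and destabilization, Systems Control Lett. 23 (1994) 279--290.

\bibitem{Mao2016} X. Mao, Almost sure exponential stabilization by discrete-time stochastic feedback control, IEEE Trans. Automat. Control 61 (2016) 1619--1624.

\bibitem{Sato} K. Sato, L\'evy Processes and Infinitely Divisible Distributions, Cambridge University Press, Cambridge, 1999.

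\bibitem{Wen} Z. Wen, X. Mao, Y. Liu, H. Zhou, Exact sampling thresholds for a scalar linear system with Brownian feedback based on discrete observations, arXiv:2612.11448 (2026).

\bibitem{Zhang} X. Zhang, Almost sure exponential stabilization of linear stochastic systems driven by a general $\alpha$-stable process via discrete-time state feedback, arXiv:2611.04340 (2026).

\bibitem{ZLS} X. Zhang, H. Liu, G. Shen, Almost sure exponential stability of multi-dimensional stochastic systems driven by a symmetric $\alpha$-stable process, arXiv:2611.04308 (2026).

\bibitem{Zol} V. M. Zolotarev, One-dimensional Stable Distributions, American Mathematical Society, Providence, 1986.

\end{thebibliography}

\end{document}
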